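\documentclass{amsart}

\usepackage{amsmath,amssymb}
\usepackage{tikz}
\usepackage[left=1.2in,right=1.2in,top=1in,bottom=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\le{\leqslant}
\def\ge{\geqslant}
\def\F{\mathbb{F}}
\def\R{\mathbb{R}}
\def\calA{\mathcal{A}}
\def\calO{\mathcal{O}}
\DeclareMathOperator{\sd}{sd}

\begin{document}
\title[An elementary proof for multi-layered cakes]{Envy-free division of multi-layered cakes for prime powers: an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Igarashi and Meunier proved that a cake with $m$ layers can be divided without envy among $n$ agents with closed preferences, arranged in $q$ groups of almost equal size, whenever $q$ is a prime power and $m\le q\le n$. The division is contiguous and non-overlapping, uses $q-1$ long knives, and can be fixed without consulting one of the agents. Their proof rests on Volovikov's Borsuk--Ulam-type theorem and on the connectivity of chessboard complexes. We give a short proof of the same statement that uses neither. We name the pieces by the elements of the field with $q$ elements and count fully labeled simplices with weights in that field. A telescoping sum shows that the count is nonzero. Beyond elementary algebra and compactness, the proof needs only barycentric subdivision and Hall's marriage theorem.
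\end{abstract}

\maketitle

\section{Introduction}
Suppose that a music school opens $m$ rehearsal rooms for an afternoon and wants to split its $n$ pupils into $q$ ensembles of about the same size. Each ensemble should get one uninterrupted slot, possibly empty, in each room. No room should stay idle, and no ensemble can be in two rooms at once. Is there a timetable under which no pupil would rather follow the schedule of another ensemble?

This is the multi-layered cake-cutting problem of Hosseini, Igarashi, and Searns~\cite{HIS}, in a version for groups. Igarashi and Meunier~\cite[Theorem~1]{IM} showed that the answer is yes if preferences are closed, $m\le q\le n$, and $q$ is a prime power. Moreover, one agent, the \emph{birthday agent}, may keep her preferences secret and choose first once the cake is cut.

Their proof encodes divisions by the points of a chessboard complex and then invokes two substantial results. One is the connectivity theorem for these complexes of Bj\"orner, Lov\'asz, Vre\'cica, and \v{Z}ivaljevi\'c~\cite{BLVZ}. The other is Volovikov's theorem~\cite{Vol}, which was established by means of equivariant cohomology.

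We prove the theorem of Igarashi and Meunier in full, without either result. The pieces are named by the elements of the field with $q$ elements, and each left-to-right order $(a_1,\ldots,a_q)$ of the names receives the weight
\[
\frac{1}{(a_2-a_1)(a_3-a_2)\cdots(a_q-a_{q-1})}\, .
\]
The weight does not change when a constant is added to all names. The weights sum to zero when one name is moved through all positions, so boundary terms cancel in a Sperner-type count. They do not sum to zero over the orders that begin with $0$, so the count does not vanish. Both facts come from one telescoping sum.

\smallskip
\noindent
{\bf Related work}
With one layer and $q=n$, the problem is to divide a cake among agents who may prefer an empty piece. Segal-Halevi~\cite{SH} solved it for three agents. Meunier and Zerbib~\cite{MZ} solved it for $n$ prime and for $n=4$, using a Sperner-type lemma with symmetry on the boundary; their argument is the closest in spirit to ours. Avvakumov and Karasev~\cite{AK} reached all prime powers through mapping degrees, and gave counterexamples for all other $n$. The route through chessboard complexes and Volovikov's theorem is due to Joji\'c, Panina, and \v{Z}ivaljevi\'c~\cite{JPZ}. Panina and \v{Z}ivaljevi\'c~\cite{PZ} followed it to give a concise treatment of one layer with a secretive agent, again based on the two results above.

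Several parts of our proof are borrowed. Shifting the names from one layer to the next by a group element is the idea of Igarashi and Meunier. Averaging the preferences is Gale's~\cite{Gale}, and Asada et al.~\cite{Asada} applied it to the birthday problem of Woodall~\cite{Woodall}. We average partitions of unity, as in~\cite{AK,PZ}. Our rounding lemma is a special case of \cite[Lemma~4]{IM}, which we reprove from Hall's theorem, as is done in~\cite{PZ} for $q=n$. Explicit equivariant chain maps and chain homotopies have served as a substitute for equivariant topology in the case of cyclic groups; see Ziegler~\cite{Ziegler} and Hanke et al.~\cite{HSSZ}.

The weights are also known. They are a form of the Parke--Taylor factors of particle physics~\cite{PT}, where the identities behind Lemma~\ref{lem:weights} are called the eikonal and $U(1)$ decoupling identities; see~\cite{Dixon}. Our contribution is the observation that, over a finite field, these weights force a fully labeled simplex. We are not aware of an earlier use of them for this purpose.

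\section{Model}\label{sec:model}
We use the model of~\cite{IM}. There are $n$ agents and $m$ \emph{layers}, each a copy of $[0,1]$. A \emph{layered piece} consists of a finite union of closed intervals in each layer. A \emph{multi-division} $\calA=(\calA_1,\ldots,\calA_q)$ consists of $q$ layered pieces that cover every layer and have disjoint interiors there. It is \emph{contiguous} if each $\calA_j$ meets each layer in an interval, possibly empty. It is \emph{feasible} if the parts of each $\calA_j$ in any two distinct layers share only finitely many points of $[0,1]$. A \emph{long knife} cuts every layer at the same position, and several knives may coincide.

The preferences of agent $i$ are given by a \emph{choice function} $c_i$. It selects from each multi-division $\calA$ a nonempty set $c_i(\calA)$ of \emph{preferred} layered pieces, and this set does not depend on the order in which the layered pieces are listed. The distance between two layered pieces is the Lebesgue measure $\mu$ of their symmetric difference, summed over the layers. Multi-divisions converge when each of their entries does. The preferences of $i$ are \emph{closed} if, for each $j$, the relation $\calA_j\in c_i(\calA)$ passes to limits of sequences.

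Applied to constant sequences, closedness shows that two multi-divisions at distance zero have the same preferred indices. It therefore makes no difference whether an interval of length zero is recorded as a point or as the empty set. We record it as the empty set.

\section{Envy-free division with $q-1$ long knives}\label{sec:long}
The result to be proved is the following, where agent $n$ is the birthday agent.

\begin{theorem}[Igarashi and Meunier~\cite{IM}]\label{thm:main}
Let $q$ be a prime power with $m\le q\le n$, and let $n$ agents have closed preferences over a cake with $m$ layers. Then $q-1$ long knives suffice to produce a feasible and contiguous multi-division $\calA=(\calA_1,\ldots,\calA_q)$ with the following property. For each $j^*\in[q]$, some assignment $\pi\colon[n]\to[q]$ satisfies
\begin{itemize}
\item $\pi(n)=j^*$,
\item $\calA_{\pi(i)}\in c_i(\calA)$ for all $i\in[n-1]$, and
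\item $|\pi^{-1}(j)|\in\{\lfloor n/q\rfloor,\lceil n/q\rceil\}$ for all $j\in[q]$.
\end{itemize}
\end{theorem}

From now on, $\F$ is the field with $q$ elements, and the layered pieces are indexed by $\F$ instead of $[q]$. Section~\ref{sec:tools} contains the weighted count, which is purely algebraic. Section~\ref{sec:encode} turns it into an intersection lemma for a space of divisions. Section~\ref{sec:proof} applies this lemma to the averaged preferences.

\subsection{Tools from finite fields}\label{sec:tools}
A \emph{word} over a set $Y$ is a sequence $y=(y_1,\ldots,y_r)$ of elements of $Y$. The empty word $\varnothing$ is allowed. A \emph{chain} is a formal $\F$-linear combination of words, and maps defined on words are always extended linearly to chains. We write $y^{(k)}$ for $y$ with its $k$-th letter deleted, and $v*y$ for $y$ with the letter $v$ put in front. The usual boundary operator $\partial y=\sum_{k=1}^r(-1)^{k-1}y^{(k)}$ satisfies
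\begin{equation}\label{eq:cone}
\partial\partial c=0\qquad\text{and}\qquad \partial(v*c)=c-v*\partial c
\end{equation}
for every chain $c$. Note that $\partial(y_1)=\varnothing$, whereas $\partial\varnothing=0$. A map $Y\to Y'$ acts on words letter by letter, and this action commutes with $\partial$. This applies in particular to the \emph{translations} $\tau_t\colon g\mapsto g+t$ of $\F$.

An \emph{injective word} is a word over $\F$ without repeated letters. An \emph{ordering} is an injective word of length $q$, and $\calO_k$ is the set of orderings whose $k$-th letter is $0$. The \emph{weight} of a nonempty injective word $a=(a_1,\ldots,a_r)$ is
\[
u(a)=\prod_{k=1}^{r-1}\frac1{a_{k+1}-a_k}\in\F\, .
\]

\begin{lemma}\label{lem:weights}
The weights have the following properties.
\begin{itemize}
\item[(i)] Let $b$ be an injective word of length $r\ge1$, and let $g\in\F$ be a letter not in $b$. The weights of the $r+1$ words obtained by inserting $g$ into $b$ sum to $0$.
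\item[(ii)] $\sum_{a\in\calO_1}u(a)\ne0$.
\end{itemize}
\end{lemma}

\begin{proof}
Inserting $g$ between $b_k$ and $b_{k+1}$ multiplies the weight by
\[
\frac{b_{k+1}-b_k}{(g-b_k)(b_{k+1}-g)}=\frac1{g-b_k}-\frac1{g-b_{k+1}}\, ,
\]
and inserting it at the end multiplies the weight by $1/(g-b_r)$. These factors telescope, so the $r$ insertions to the right of $b_1$ have total weight $u(b)/(g-b_1)$. The remaining word $g*b$ has weight $u(b)/(b_1-g)$. This proves~(i).

For (ii), start from the word $(0)$, of weight $1$. Insert the nonzero elements of $\F$ one after another, in a fixed order, each in every position to the right of $0$. This produces each member of $\calO_1$ exactly once. By the computation above, inserting $g$ multiplies the total weight by $1/g$. The sum in (ii) is thus $\prod_{g\ne0}g^{-1}\neq 0$.
\end{proof}

The next lemma plays the role of Sperner's lemma. In the application, $\varphi(a)$ lists, with signs, the labels of the small simplices in a subdivided simplex.

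\begin{lemma}\label{lem:count}
Let $\varphi$ assign to each injective word a linear combination of words over $\F$ of the same length, not necessarily injective. Suppose that $\varphi(\varnothing)=\varnothing$ and that $\varphi$ commutes with $\partial$ and with all translations. Then there is an ordering $a$ such that some ordering has a nonzero coefficient in $\varphi(a)$.
\end{lemma}

\begin{proof}
For a word $y$ of length $q$ over $\F$, consider the Vandermonde determinant
\[
V(y)=\prod_{k<l}(y_l-y_k)\, .
\]
It is alternating, invariant under translations, and nonzero exactly when $y$ is an ordering. So it is enough to find an ordering $a$ with $V(\varphi(a))\ne0$. For every word $y$ of length $q+1$ over $\F$ we have
\begin{equation}\label{eq:cocycle}
V(\partial y)=0\, .
\end{equation}
Indeed, the matrix with columns $(1,1,y_k,y_k^2,\ldots,y_k^{q-1})$, $k\in[q+1]$, has two equal rows, and $V(\partial y)$ is the expansion of its determinant along the first row.

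We compare $\varphi$ with the identity by the standard cone construction. Define $H$ on injective words recursively by
\[
H(\varnothing)=0\qquad\text{and}\qquad H(a)=a_1*\big(a-\varphi(a)-H(\partial a)\big)\, .
\]
By induction, $H$ increases the length by one and commutes with translations. It also satisfies
\begin{equation}\label{eq:homotopy}
a-\varphi(a)=\partial H(a)+H(\partial a)\, .
\end{equation}
This is clear for $a=\varnothing$. Otherwise, put $c=a-\varphi(a)-H(\partial a)$. Equation~\eqref{eq:homotopy} for shorter words gives $\partial c=\partial a-\varphi(\partial a)-\partial H(\partial a)=H(\partial\partial a)=0$. Hence $\partial H(a)=\partial(a_1*c)=c$ by~\eqref{eq:cone}, which is~\eqref{eq:homotopy}.

For each $a\in\calO_1$, apply $V$ to~\eqref{eq:homotopy} and multiply by $u(a)/V(a)$. Summing and using~\eqref{eq:cocycle}, we get
\begin{equation}\label{eq:count}
\sum_{a\in\calO_1}u(a)-\sum_{a\in\calO_1}\frac{u(a)}{V(a)}\,V(\varphi(a))
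=\sum_{k=1}^q\ \sum_{a\in\calO_1}(-1)^{k-1}\frac{u(a)}{V(a)}\,V\big(H(a^{(k)})\big)\, .
\end{equation}
Each summand on the right is unchanged when $a$ is translated. Since $a\mapsto\tau_{-a_k}a$ is a bijection from $\calO_1$ to $\calO_k$, we may let the inner sum run over $\calO_k$ instead. The members of $\calO_k$ are the words $b[k]$ obtained by inserting $0$ at position $k$ into an arrangement $b$ of $\F\setminus\{0\}$, and $V(b[k])=(-1)^{k-1}V(0*b)$. The right-hand side of~\eqref{eq:count} therefore equals
\[
\sum_b\frac{V(H(b))}{V(0*b)}\ \sum_{k=1}^q u(b[k])\, ,
\]
which is $0$ by Lemma~\ref{lem:weights}(i). The first sum in~\eqref{eq:count} is nonzero by Lemma~\ref{lem:weights}(ii). Hence $V(\varphi(a))\ne0$ for some $a\in\calO_1$.
\end{proof}

\subsection{Encoding divisions via injective words}\label{sec:encode}
Let $X$ be the set of divisions of $[0,1]$ into intervals named by $\F$. Precisely, a point of $X$ is a family $x=(I_g)_{g\in\F}$ of closed intervals, each empty or of positive length, that cover $[0,1]$ and have disjoint interiors. We give $X$ the metric $d(x,x')=\sum_g\mu(I_g\triangle I'_g)$. The translation $\tau_t$ acts on $X$ by changing each name $g$ into $g+t$, and this is an isometry.

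Let $\Delta^{r-1}\subseteq\R^r$ be the standard simplex, with vertices $e_1,\ldots,e_r$. An injective word $a$ of length $r\ge1$ defines a map $\sigma_a\colon\Delta^{r-1}\to X$. In the division $\sigma_a(s_1,\ldots,s_r)$, the intervals named $a_1,\ldots,a_r$ are laid from left to right with lengths $s_1,\ldots,s_r$, and all other intervals are empty. The map is continuous because the endpoints are partial sums of the $s_k$. The images of these finitely many maps cover $X$, so $X$ is compact. Directly from the definition,
\begin{equation}\label{eq:sigma}
\sigma_{\tau_ta}=\tau_t\circ\sigma_a\qquad\text{and, if $r\ge2$,}\qquad \sigma_{a^{(k)}}=\sigma_a\circ\iota_k\, ,
\end{equation}
where $\iota_k\colon\Delta^{r-2}\to\Delta^{r-1}$ inserts $0$ as the $k$-th coordinate. (The space $X$ realizes Farmer's complex of injective words~\cite{Farmer}, but we use no result about that complex.)

\begin{lemma}\label{lem:kkm}
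Let $(K_g)_{g\in\F}$ be closed sets that cover $X$ and satisfy $\tau_tK_g=K_{g+t}$ for all $g,t\in\F$. Then these sets have a common point.
\end{lemma}

\begin{proof}
For each $x\in X$ whose leftmost nonempty interval is named $0$, choose a label $\lambda(x)\in\F$ with $x\in K_{\lambda(x)}$. Every point of $X$ equals $\tau_tx$ for exactly one such $x$ and one $t$, and we give it the label $\lambda(x)+t$. The resulting map $\lambda\colon X\to\F$ commutes with translations, and $x\in K_{\lambda(x)}$ for all $x\in X$.

Barycentric subdivision is defined on words over a convex set by $\sd\varnothing=\varnothing$ and $\sd y=\bar y*\sd\partial y$, where $\bar y$ is the mean of the letters of $y$. By induction and~\eqref{eq:cone}, it commutes with affine maps and with $\partial$. Put $E_r=(e_1,\ldots,e_r)$. Each word of $\sd^NE_r$ lists the vertices of a simplex of the $N$-th barycentric subdivision of $\Delta^{r-1}$, and such a simplex has diameter at most $\sqrt2\,(1-1/r)^N$; see~\cite[proof of Proposition~2.21]{Hatcher}.

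Fix $N\ge 1$. Set $\varphi(\varnothing)=\varnothing$ and, for an injective word $a$ of length $r\ge1$,
\[
\varphi(a)=(\lambda\circ\sigma_a)(\sd^NE_r)\, .
\]
By~\eqref{eq:sigma}, $\varphi$ commutes with translations. It also commutes with $\partial$. For $r=1$, both $\partial\varphi(a)$ and $\varphi(\partial a)$ equal $\varnothing$. For $r\ge2$, we have $\partial E_r=\sum_k(-1)^{k-1}\iota_k(E_{r-1})$, so~\eqref{eq:sigma} gives
\[
\partial\varphi(a)=\sum_{k=1}^r(-1)^{k-1}(\lambda\circ\sigma_a\circ\iota_k)(\sd^NE_{r-1})=\varphi(\partial a)\, .
\]

Lemma~\ref{lem:count} now yields an ordering $a$ and a simplex of the $N$-th subdivision of $\Delta^{q-1}$ whose vertices receive all $q$ labels under $\lambda\circ\sigma_a$. This simplex meets each of the closed sets $\sigma_a^{-1}(K_g)$. Let $N\to\infty$ along a subsequence on which $a$ is constant and the simplices shrink to a point $s$. Then $\sigma_a(s)$ lies in every $K_g$.
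\end{proof}

To pass from one layer to $m$ layers, fix distinct elements $h_1,\ldots,h_m$ of $\F$, which is possible since $m\le q$. For $x=(I_g)_{g\in\F}$ in $X$, define $\calA(x)=(\calA_g(x))_{g\in\F}$ by
\[
\calA_g(x)=(I_{g+h_1},\ldots,I_{g+h_m})\, .
\]
Figure~\ref{fig:encode} gives an example. In each layer, every interval of $x$ is handed out exactly once, so $\calA(x)$ is a contiguous multi-division made with $q-1$ long knives. It is feasible because $g+h_1,\ldots,g+h_m$ are distinct. The distance between $\calA_g(x)$ and $\calA_g(x')$ is at most $d(x,x')$, so $\calA(x)$ depends continuously on $x$. Finally, a translation only renames the layered pieces:
\begin{equation}\label{eq:rename}
\calA_{g+t}(\tau_tx)=\calA_g(x)\, .
\end{equation}

\begin{figure}[htb]
\centering
\begin{tikzpicture}[xscale=0.8,yscale=0.55]
\fill[black!15] (3,2) rectangle (5,3);
\fill[black!15] (5,1) rectangle (8,2);
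\fill[black!15] (0,0) rectangle (3,1);
\draw[thick] (0,0) rectangle (8,3);
\draw (0,1)--(8,1) (0,2)--(8,2);
\draw[thick] (3,0)--(3,3) (5,0)--(5,3);
\node at (1.5,3.5) {$I_2$}; \node at (4,3.5) {$I_0$}; \node at (6.5,3.5) {$I_1$};
\node at (-1,2.5) {$h_1=0$}; \node at (-1,1.5) {$h_2=1$}; \node at (-1,0.5) {$h_3=2$};
\node at (1.5,2.5) {$2$}; \node at (4,2.5) {$0$}; \node at (6.5,2.5) {$1$};
\node at (1.5,1.5) {$1$}; \node at (4,1.5) {$2$}; \node at (6.5,1.5) {$0$};
\node at (1.5,0.5) {$0$}; \node at (4,0.5) {$1$}; \node at (6.5,0.5) {$2$};
\end{tikzpicture}
\caption{The multi-division $\calA(x)$ for $q=m=3$ and a point $x$ in the image of $\sigma_{(2,0,1)}$. The layered piece $\calA_0(x)$ is shaded.}
\label{fig:encode}
\end{figure}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
Lemma~\ref{lem:kkm} will provide a fractional assignment that spreads the first $n-1$ agents evenly over the layered pieces. We first explain how to round it. We use Hall's theorem~\cite{Hall}: a finite bipartite graph with sides of equal size has a perfect matching if every subset of the first side has at least as many neighbors as elements.

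\begin{lemma}\label{lem:round}
Let $(w_{i,g})_{i\in[n-1],\,g\in\F}$ be nonnegative real numbers with $\sum_gw_{i,g}=1$ for all $i$ and $\sum_iw_{i,g}=(n-1)/q$ for all $g$. For each $g^*\in\F$, there is a map $\pi\colon[n]\to\F$ such that $\pi(n)=g^*$, $w_{i,\pi(i)}>0$ for all $i\in[n-1]$, and $|\pi^{-1}(g)|\in\{\lfloor n/q\rfloor,\lceil n/q\rceil\}$ for all $g\in\F$.
\end{lemma}

\begin{proof}
Write $n-1=\alpha q+\beta$ with integers $\alpha\ge0$ and $0\le\beta\le q-1$. Give each $g\in\F$ exactly $\alpha$ \emph{regular} seats, and each $g\ne g^*$ one further \emph{spare} seat. Agent $i\in[n-1]$ accepts all seats of every $g$ with $w_{i,g}>0$. Add $q-1-\beta$ dummies, who accept exactly the $q-1$ spare seats. There are now $\alpha q+q-1$ participants and as many seats.

A set consisting only of dummies satisfies Hall's condition. Let $A\subseteq[n-1]$ be nonempty, and let $k\ge1$ be the number of elements $g$ with $w_{i,g}>0$ for some $i\in A$. Summing $w$ over the rows in $A$ gives $|A|\le k(n-1)/q=k\alpha+k\beta/q$. Since $k\beta/q$ is smaller than $k$ and at most $\beta$,
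\[
|A|\le k\alpha+\min\{k-1,\beta\}\, .
\]
The set $A$ accepts at least $k\alpha+k-1$ seats, which is enough. If we add one or more dummies to $A$, the new set accepts $k\alpha+q-1$ seats and has at most $k\alpha+\beta+(q-1-\beta)$ members. So Hall's condition holds in all cases, and there is a perfect matching.

Assign each $i\in[n-1]$ to the element that owns her seat, and assign $n$ to $g^*$. No dummy has a regular seat, so every $g$ receives $\alpha$ or $\alpha+1$ agents. These $q$ numbers differ by at most one and sum to $n$, so each is $\lfloor n/q\rfloor$ or $\lceil n/q\rceil$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $i\in[n-1]$ and $g\in\F$, let
\[
C_{i,g}=\{\,x\in X\mid\calA_g(x)\in c_i(\calA(x))\,\}\, .
\]
These sets are closed, because the preferences are closed and $\calA(x)$ is continuous in $x$. For fixed $i$ they cover $X$. By~\eqref{eq:rename}, and since $c_i$ ignores the order of the layered pieces, we have $\tau_tC_{i,g}=C_{i,g+t}$. In particular, none of them is empty.

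For $\varepsilon>0$, define continuous real functions on $X$ by
\[
p^\varepsilon_{i,g}(x)=\max\{0,\varepsilon-d(x,C_{i,g})\}\qquad\text{and}\qquad
f^\varepsilon_{i,g}(x)=\frac{p^\varepsilon_{i,g}(x)}{\sum_{g'\in\F}p^\varepsilon_{i,g'}(x)}\, .
\]
The denominator is at least $\varepsilon$ by the covering property. We have $\sum_gf^\varepsilon_{i,g}=1$ and $f^\varepsilon_{i,g+t}(\tau_tx)=f^\varepsilon_{i,g}(x)$. Let $K_g$ be the set of points $x$ at which $g$ maximizes $\sum_{i=1}^{n-1}f^\varepsilon_{i,g}(x)$ over $\F$. The sets $K_g$ are closed, cover $X$, and satisfy $\tau_tK_g=K_{g+t}$. By Lemma~\ref{lem:kkm}, they share a point $x^\varepsilon$. At this point the $q$ sums are all equal. Their total is $n-1$, so
\[
\sum_{i=1}^{n-1}f^\varepsilon_{i,g}(x^\varepsilon)=\frac{n-1}q\qquad\text{for all }g\in\F\, .
\]

By compactness, we can let $\varepsilon\to0$ along a sequence on which $x^\varepsilon$ converges to some $x^*\in X$ and each $f^\varepsilon_{i,g}(x^\varepsilon)$ converges to some $w_{i,g}$. The numbers $w_{i,g}$ satisfy the assumptions of Lemma~\ref{lem:round}. If $w_{i,g}>0$, then $d(x^\varepsilon,C_{i,g})<\varepsilon$ for all small $\varepsilon$ in the sequence, so $x^*\in C_{i,g}$. In other words, agent $i$ prefers $\calA_g(x^*)$ whenever $w_{i,g}>0$.

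The multi-division $\calA(x^*)$ is feasible, contiguous, and made with $q-1$ long knives. For each choice $g^*$ of the birthday agent, Lemma~\ref{lem:round} gives the required assignment.
\end{proof}

\section{Concluding remarks}\label{sec:concluding}
We close with two comments on the method.

\smallskip
\paragraph{\emph{The role of the prime power.}} The assumption on $q$ is used only to obtain a field with $q$ elements. Its addition arranges the layers, and its multiplication provides the weights. When $q$ is prime, the constant weight $u=1$ would also work in Lemma~\ref{lem:count}: the $q$ insertions have total weight $q=0$, and $\calO_1$ has total weight $(q-1)!\ne0$. The same factorial appears in the degree computation of Vre\'cica and \v{Z}ivaljevi\'c~\cite{VZ} for chessboard complexes. It vanishes in $\F$ as soon as $q$ is a proper prime power. The weights of Lemma~\ref{lem:weights} keep the cancellation while making the total nonzero.

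\smallskip
\paragraph{\emph{Scope of the argument.}} Lemma~\ref{lem:kkm} is the one Borsuk--Ulam-type statement that the division problem needs, and we do not reprove Volovikov's theorem in general. For each subdivision, the fully labeled simplex comes from the finite identity~\eqref{eq:count}. This may help with the question raised in~\cite{IM} about the complexity class of the associated search problem, but we prove no algorithmic result here.

\end{document}
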